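# Stochastic Pruning of Well-Conditioned DPO Graphs with Spread Attention: Depth-Polynomial Token Budgets and a Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning the forward pass of direct preference optimization (DPO) changes its objective, and layer-by-layer bounds on the change can grow exponentially with depth. We show that a first-order quantity controls this change: the condition number $\Lambda$ of the unpruned forward pass on the given preference pair. We consider causal transformers with bounded analytic layers whose attention weights at query $t$, outside a local window and the first few tokens, are at most $\kappa/t$. Runs on random subsequences then give exactly unbiased estimates of the DPO loss and gradient. An expected $\tilde O(\kappa(\Lambda^4+\Lambda^2/\varepsilon^2))$ tokens give root-mean-square error $\varepsilon$ in the loss, and $\tilde O(\kappa\Lambda^4/\varepsilon^2)$ give error $\varepsilon\Lambda$ in each direction of the gradient. Apart from logarithms, the hidden factors are polynomial in the depth, width, window and regularity constants. Nothing depends on the sequence length. On attention networks of polylogarithmic depth, we prove lower bounds for all algorithms that match both budgets up to logarithmic factors.

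## 1 Introduction

DPO trains a policy by comparing its log-likelihood ratios on a chosen and a rejected response (Rafailov et al., 2023). Every token of both responses passes through every layer. Wu et al. (2026) ask how much of this work can be left out, and what leaving it out does to the objective. They sample scored positions, response prefixes and backward branches. Only prefix sampling shortens the forward pass through the layers. Their bound for it does not improve with length, and they note that it is vacuous at their operating point.

For sampling rules that cover the whole sequence, the obstacle is depth. Removing a token perturbs the first attention layer, and the same removal acts again at every later layer. Multiplying per-layer Lipschitz constants gives a token budget that can be exponential in depth. That product describes the worst input, whereas the Jacobians on an actual input can be far smaller. We therefore ask: *does the Jacobian of the unpruned network, at the one input being trained on, control how many tokens a DPO step needs?*

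It does when the layers are bounded and analytic and long-range attention is spread out. Linear response suggests a budget of $\Lambda^2$, since sampling noise $k^{-1/2}$ is amplified by $\Lambda$. The correct worst-case order is $\Lambda^4$.

Our contributions, under these assumptions, are:

- error and bias bounds for a run that reuses one random sample in all layers, polynomial in depth and in $\Lambda$ (Theorem 1), with an expected token count independent of length (Proposition 1).
- a polynomial bound on $\Lambda$ in terms of spectral norms of layer-to-layer Jacobians, the usual measure of exploding gradients (Proposition 2).
- an exactly unbiased estimator with the same order of variance and expected cost (Theorem 2).
- lower bounds showing that the exponents of $\kappa$, $\Lambda$ and $\varepsilon$ cannot be improved, even by biased adaptive algorithms (Theorem 3).

## 2 Related Work

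**Stochastic computation graphs.** Randomized differentiation samples the backward graph after an exact forward pass (Oktay et al., 2021; Pankov and Harik, 2025; Bakong et al., 2026). Inverse-probability weights suffice there because the backward pass is linear. Sang et al. (2026) use such weights with random prefixes for losses that add over tokens. We sample inside the nonlinear forward pass.

**Token sampling in transformers.** The closest results are those of Bohbot et al. (2025) and Levin and Chandrasekaran (2026), who prove length-independent sampling rates for attention and for transformers. To our knowledge, earlier multi-layer rates rest on Lipschitz constants over a set of inputs, and none follows from the Jacobian at one input. Liang et al. (2024) approximate transformer gradients in almost linear time, reading every token.

**Nested Monte Carlo and linear stability.** Syed and Wang (2023) estimate repeatedly nested expectations without bias, and point out that their cost is exponential in depth. Beck et al. (2020) obtain polynomial cost with biased estimators under global Lipschitz conditions. Linearized stability has also been used to control particle systems over long times (Delarue and Tse, 2021; Glasgow et al., 2025).

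Several of our tools are borrowed. Sharing one random variable per key follows Balın and Çatalyürek (2023). The debiasing step combines randomized telescoping (Rhee and Glynn, 2015), antithetic splitting (Blanchet and Glynn, 2015; Szpruch and Tse, 2021) and multilevel extrapolation (Lemaire and Pagès, 2017). Building a high-order approximate solution before applying a weak stability estimate goes back to Strang (1964) and Grenier (2000).

## 3 Stochastic Graph Pruning at Large Depth

### 3.1 Formulation

Fix a preference pair and parameters $\theta$. A *pooling graph* is a finite directed acyclic graph with a Euclidean state $x_v$ at each node. It has three kinds of nodes.

- The source $\star$ holds a parameter increment $\theta'-\theta$.
- A *local node* applies a map $f_v$ to its parents' states.
- A *pooling node* receives a logit and a value $(a_e,y_e)$ through each incoming edge $e\in E_v$. Given edge weights $\omega_e\ge0$, it computes

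$$x_v=\frac{\sum_{e\in E_v}\omega_e\exp(a_e)\,y_e}{\sum_{e\in E_v}\omega_e\exp(a_e)},\tag{1}$$

with $x_v=0$ if all its weights vanish. One scalar node $o$ is the output. The *full execution* has $\omega\equiv1$ and $\theta'=\theta$. Write $x^*$ for its states, $A_e$ for its softmax weights and $\mathcal L$ for its output.

A causal attention network with $L$ layers, $H$ heads and width $d$ is such a graph. Its embeddings $h_t^0$ are local nodes, and

$$(a,y)^{\ell,i}_{ts}=f^{\ell,i}(h_t^{\ell-1},h_s^{\ell-1},t,s),\qquad h_t^\ell=f^\ell(h_t^{\ell-1},c_t^{\ell,1},\dots,c_t^{\ell,H}),\tag{2}$$

where $c_t^{\ell,i}$ pools over $s\le t$. These maps may depend on the parameters.

The DPO graph contains policy and reference networks for each side $b\in\{w,l\}$. Each of the $T_b$ response tokens has a local node holding its policy–reference log-ratio. The reward $R_b$ pools these with zero logits. The output is the length-normalized loss of Wu et al. (2026),

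$$\mathcal L=\log\bigl(1+\exp(-\beta(R_w-R_l))\bigr).$$

**Assumption 1 (regularity).** For some $K\ge2$, paths have at most $K$ nodes and local nodes have at most $K$ parents. For all $\omega\ge0$ and $\|\theta'-\theta\|\le1$, all states have norm at most $K$. At each such execution, every $f_v$ extends holomorphically, with norm at most $K$, to complex displacements of its parents of size less than $1/K$ each.

Pre-norm transformers with GELU or SiLU activations satisfy this with $K$ polynomial in their dimensions and weight norms, independently of length (Appendix B.1). We write $a\lesssim b$ when $a\le K^cb$ for an absolute constant $c$.

**Assumption 2 (spread attention).** For some $\kappa\ge1$ and integer $W\ge1$, every head in the full execution satisfies $A_{ts}\le\kappa/t$ for $W<s\le t-W$.

Attention to the first $W$ tokens and the latest $W$ tokens is unrestricted. For attention networks we take $K\ge\max(d,H,2W+1)$.

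**The condition number.** Let $B_{vu}$ be the partial derivative of the rule at $v$ with respect to its parent $u$, at the full execution. Then $J=(I-B)^{-1}$ collects the total derivatives. We take $\Lambda$ to be any number with

$$\Lambda\ \ge\ \max_v\sum_u\|J_{vu}\|.\tag{3}$$

In particular $\Lambda\ge\max(1,\|\nabla\mathcal L\|)$. Only first derivatives at one execution enter (3), and cancellations between paths are kept. For example, $L$ iterations of $y\mapsto\tanh 2y$ have Lipschitz constant $2^L$, but condition number below $2$ when started at $y=1$.

### 3.2 Stochastic Subsequence Pruning

Give each pooling edge a label $s(e)$, with distinct labels within each $E_v$. Choose an *envelope* $Q$ with

$$A_e\le Q_e\le1,\qquad \sum_{e\in E_v}Q_e\le K\kappa.\tag{4}$$

Draw an independent unit-rate Poisson process $N_s$ for each label. At rate $k\ge1$, set

$$\omega_e=1\ \text{ if }Q_e=1,\qquad \omega_e=\frac{N_{s(e)}(kQ_e)}{kQ_e}\ \text{ otherwise}.\tag{5}$$

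Delete the edges of weight zero. A node is *executed* if it still has a path to $o$. Let $\hat{\mathcal L}_k$ and $\hat g_k$ be the output of the pruned graph and its gradient at $\theta$.

Under Assumption 2 we use the *subsequence rule*. The edge from key $s$ to query $t$ on side $b$ has label $(b,s)$. Its envelope is $\min(1,\kappa/t)$ if $W<s\le t-W$, and $1$ otherwise. Reward edges have their own labels and envelope $1/T_b$. The sample is drawn without reading any token and is shared by all layers and heads. A pruned run is an ordinary forward and backward pass with attention bias $\log\omega_e$.

**Theorem 1 (Accuracy from local conditioning).** *For any pooling graph satisfying Assumption 1, and any labels and envelope as in (4), there is a threshold $\Lambda^4\le k_0\lesssim\Lambda^4\log(2\kappa\Lambda)$ such that, for all $k\ge k_0$ and all unit vectors $\nu$,*

$$\mathbb E(\hat{\mathcal L}_k-\mathcal L)^2\lesssim\frac{\Lambda^2}{k},\qquad |\mathbb E\hat{\mathcal L}_k-\mathcal L|\lesssim\frac{\Lambda^3}{k},$$

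$$\mathbb E\langle\hat g_k-\nabla\mathcal L,\nu\rangle^2\lesssim\frac{\Lambda^6}{k},\qquad\|\mathbb E\hat g_k-\nabla\mathcal L\|\lesssim\frac{\Lambda^5}{k}.$$

The threshold has the scaling familiar from Kantorovich's theorem. Noise $k^{-1/2}$ displaces the states by $\Lambda k^{-1/2}$. The square of that displacement is amplified by $\Lambda$ again, and is of lower order only when $k\gg\Lambda^4$.

This reasoning does not prove the theorem, because each layer's inputs depend on the sample that prunes it. Appendix B instead expands the pruned states to an order larger than the depth. It bounds each term in a norm that is stable under reuse of the sample, and controls the remainder on executed nodes only.

Let $F$ be the DPO objective averaged over the data, and let $F_k$ be the corresponding average of $\mathbb E\hat{\mathcal L}_k$ under the subsequence rule.

**Corollary 1 (Optimality gap).** *Suppose Assumptions 1 and 2 and (3) hold with the same constants for all pairs and all $\theta\in\Theta$. If $\theta^*$ and $\theta_k^*$ minimize $F$ and $F_k$ on $\Theta$, and $k\ge k_0$, then $F(\theta_k^*)-F(\theta^*)\lesssim\Lambda^3/k$.*

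### 3.3 Execution Cost and Conditioning

Sampling keys independently for each query could create a tree of exponential size. Shared labels prevent this.

**Proposition 1 (Executed tokens).** *For sequences of any length, the subsequence rule reads $O(L^2W\kappa k\log(2W\kappa k))$ tokens in expectation. The expected number of executed nodes is $\lesssim(\kappa k)^2\log(2\kappa k)$.*

Although (3) sums over all positions, it is controlled by spectral norms without a factor depending on length.

**Proposition 2 (Non-exploding gradients suffice).** *Let Assumptions 1 and 2 hold, and let $\Lambda_2\ge1$. Suppose that, in each network of the full execution and for all $m\le\ell$, the Jacobian $\partial h^\ell/\partial h^m$ restricted to positions above $W$ has spectral norm at most $\Lambda_2$. Suppose also that $\|\partial h_t^\ell/\partial h_s^m\|\le\Lambda_2$ for all $t$ and all $s\le W$. Then (3) holds with $\Lambda\lesssim\sqrt\kappa\,\Lambda_2^3$.*

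### 3.4 Composition

Composing runs at different rates removes the remaining bias. Let $G(\omega)$ denote the loss–gradient pair computed with weights $\omega$.

**Algorithm 1: Unbiased pruned DPO step at rate $k$**

1. Evaluate $G_k$ and $G_{2k}$, the values of $G$ on weights drawn at rates $k$ and $2k$.
2. Draw $\tau\in\{0,1,\dots\}$ with $\Pr(\tau=j)=q_j=\frac56\,6^{-j}$.
3. Draw four independent weight vectors at rate $2^\tau k$.
4. For $m\in\{1,2,4\}$, evaluate $G$ at the mean of each $m$ of these vectors. Let $U_m$ be the average result.
5. Return $(\tilde{\mathcal L},\tilde g)=2G_{2k}-G_k+(2U_4-3U_2+U_1)/q_\tau$.

**Theorem 2 (Exact unbiasedness).** *In the setting of Theorem 1 with $k\ge k_0$,*

$$\mathbb E\tilde{\mathcal L}=\mathcal L,\qquad\mathbb E\tilde g=\nabla\mathcal L,\qquad \operatorname{Var}\tilde{\mathcal L}\lesssim\frac{\Lambda^2}k,\qquad\|\operatorname{Cov}\tilde g\|_{\rm op}\lesssim\frac{\Lambda^6}k.$$

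*Under the subsequence rule, Algorithm 1 also satisfies the bounds of Proposition 1.*

**Corollary 2 (Token budget).** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le1$. For suitable $k$, Algorithm 1 attains either guarantee below with the stated expected number of tokens:*

$$\operatorname{Var}\tilde{\mathcal L}\le\varepsilon^2:\quad\lesssim\kappa\Bigl(\Lambda^4+\frac{\Lambda^2}{\varepsilon^2}\Bigr)\log^2\frac{2\kappa\Lambda}\varepsilon,$$

$$\operatorname{Cov}\tilde g\preceq\varepsilon^2\Lambda^2I:\quad\lesssim\frac{\kappa\Lambda^4}{\varepsilon^2}\log^2\frac{2\kappa\Lambda}\varepsilon.$$

## 4 Lower Bounds

We now allow any randomized algorithm that knows the network and reads tokens adaptively. It may be biased and may use unlimited computation.

**Theorem 3 (The fourth power is necessary).** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge1$ be an integer, $\Lambda\ge C$ and $0<\varepsilon\le c$. For each task below there are a network (2) with one scalar parameter and a family of preference pairs. Every pair satisfies (3) and Assumptions 1 and 2, with $K\le C(\log^2\Lambda+\log\kappa)$, and:*

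1. *An algorithm that estimates $\mathcal L$ to root-mean-square error $\varepsilon$ on every pair reads at least $c\kappa(\Lambda^4+\Lambda^2/\varepsilon^2)$ tokens in expectation on some pair.*
2. *An algorithm that estimates $\nabla\mathcal L$ to root-mean-square error $\varepsilon\Lambda$ on every pair reads at least $c\kappa\Lambda^4/\varepsilon^2$ tokens in expectation on some pair.*

Since $K$ is polylogarithmic here, Corollary 2 is tight up to logarithmic factors.

The $\Lambda^4$ term comes from two inputs whose token statistics differ by $\Lambda^{-2}$. A cascade of stages separates their losses by a constant. Each stage has zero derivative at one of the two inputs, and the inputs alternate in this role. Both therefore stay well-conditioned while the distance between them grows.

## 5 Conclusion

For bounded analytic networks with spread attention, the Jacobian of one unpruned execution controls the token cost of an unbiased DPO step. Beyond their effect on $\Lambda$ and $\kappa$, depth enters polynomially and length does not enter at all. The worst-case cost grows as the fourth power of the condition number.

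## Limitations

The powers of $K$ are large, and we claim no practical speedup. We have not measured $\Lambda$ or $\kappa$ on trained models. A head that retrieves a single distant token makes $\kappa$ comparable to the length, and then nothing is saved. ReLU and hard routing are not covered. Costs are expectations and exclude drawing the sample. Gradient errors are per direction, so the total variance can be larger by the number of parameters. The lower bounds use constructed networks with sine activations and long prompts.

## References

- Bakong, Massoulié, Oyallon and Scaman (2026). Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701.
- Balın and Çatalyürek (2023). Layer-neighbor sampling: defusing neighborhood explosion in GNNs. NeurIPS.
- Beck, Jentzen and Kruse (2020). Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989.
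- Blanchet and Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference.
- Bohbot, Letrouit, Peyré and Vialard (2025). Token sample complexity of attention. arXiv:2512.10656.
- Delarue and Tse (2021). Uniform in time weak propagation of chaos on the torus. Preprint.
- Glasgow, Wu and Bruna (2025). Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. Preprint.
- Grenier (2000). On the nonlinear instability of Euler and Prandtl equations. Comm. Pure Appl. Math.
- Lemaire and Pagès (2017). Multilevel Richardson–Romberg extrapolation. Bernoulli.
- Levin and Chandrasekaran (2026). Any-dimensional learning by sampling. arXiv:2607.07680.
- Liang, Sha, Shi, Song and Zhou (2024). Multi-layer transformers gradient can be approximated in almost linear time. arXiv:2408.13233.
- Oktay, McGreivy, Aduol, Beatson and Adams (2021). Randomized automatic differentiation. ICLR.
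- Pankov and Harik (2025). SUS backprop: linear backpropagation algorithm for long inputs in transformers. arXiv:2505.15080.
- Rafailov et al. (2023). Direct preference optimization: your language model is secretly a reward model. NeurIPS.
- Rhee and Glynn (2015). Unbiased estimation with square root convergence for SDE models. Operations Research.
- Sang, Xu, Zhou, He and Wang (2026). Not all tokens are needed (NAT): token efficient reinforcement learning. arXiv:2603.06619.
- Strang (1964). Accurate partial difference methods II: non-linear problems. Numer. Math.
- Syed and Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML.
- Szpruch and Tse (2021). Antithetic multilevel sampling method for nonlinear functionals of measure. Ann. Appl. Probab.
- Wu, Chen, Yang, Zeng and Pan (2026). Stochastic pruning of the DPO computation graph: 1.4× faster training and lower peak memory. arXiv:2610.29538.

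## Appendix A: Notation

We write $\|\cdot\|_q$ for the $L^q$ norm over the sample. Constants in $O(\cdot)$ are absolute. The notation $[z^j]$ extracts a coefficient of a formal power series.

Fix a unit direction $\nu$ and let the source hold $\zeta\nu$, where $\zeta$ is deterministic and $|\zeta|\le k^{-1/2}$. Let $\mathcal E$ consist of the pooling edges and the symbol $\star$, which has its own label and $Q_\star=1$. Put $\xi_e=\omega_e-1$ and $\xi_\star=\zeta$. For $\mathbf e\in\mathcal E^j$, put $\xi_{\mathbf e}=\prod_i\xi_{e_i}$.

## Appendix B: Proofs

### B.1 Regularity of pre-norm transformers

Consider RMS normalization with constant $\epsilon_{\rm norm}>0$, rotary position encodings, and GELU or SiLU feed-forward blocks, possibly gated. Normalized vectors have norm at most $\sqrt d$, and (1) returns a convex combination of values or zero. Whatever $\omega$ is, each block therefore adds a polynomially bounded vector to the residual stream.

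Each local map composes a bounded number of affine maps, bilinear maps, coordinatewise activations, log-sum-exp maps, and the map $q\mapsto q^{-1/2}$ at $q\ge\epsilon_{\rm norm}$. On bounded real inputs, each of these extends to a complex neighborhood of inverse-polynomial radius with a polynomial bound. Assumption 1 follows with $K$ polynomial in the depth, layer widths, weight norms, $\beta$, $1/\epsilon_{\rm norm}$ and the logarithm of the vocabulary size.

### B.2 Moments under sample reuse

A *row* is a function $a:\mathcal E\to[0,1]$ with $\sum_ea(e)\le1$ and $a\le Q$, whose support has distinct labels. Examples are $A$ restricted to $E_v$, $Q/(K\kappa)$ restricted to $E_v$, and the indicator of $\star$.

Let $\mathcal M_0=[0,1]$. Let $\mathcal M_j$ be the convex hull of the arrays $(e,\mathbf e)\mapsto a(e)\mu_e(\mathbf e)$, where $a$ is a row and each $\mu_e\in\mathcal M_{j-1}$. For a vector-valued homogeneous polynomial $p$ of degree $j$, define

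$$[p]=\inf\Bigl\{c:\ p=\sum_{\mathbf e\in\mathcal E^j}C(\mathbf e)\xi_{\mathbf e},\ \ \|C(\mathbf e)\|\le c\,\mu(\mathbf e)\text{ for some }\mu\in\mathcal M_j\Bigr\}.$$

**Lemma 1.** *On each degree, $[\cdot]$ is a seminorm. For a multilinear map $\mathsf T$, a row $a$, and $p$ of degree $j$,*

$$[\mathsf T(p_1,\dots,p_m)]\le\|\mathsf T\|\prod_i[p_i],\qquad\Bigl[\sum_ea(e)\xi_ep_e\Bigr]\le\max_e[p_e],\qquad[\partial_\zeta p]\le j[p].$$

*Proof.* Each $\mathcal M_j$ is convex and contains zero, which gives the seminorm property. Induction on $i$ gives $\mathcal M_i\otimes\mathcal M_j\subseteq\mathcal M_{i+j}$, hence the first bound. The second is the definition. Another induction shows that fixing one coordinate of an array in $\mathcal M_j$ gives an array in $\mathcal M_{j-1}$. Fixing each of the $j$ coordinates at $\star$ gives the third. ∎

**Lemma 2.** *If $p$ is scalar of degree $1\le j\le k$, then $|\mathbb Ep|\le[p](8\sqrt{j/k})^j$. If $p$ is Euclidean-valued of degree $j$, $q$ is even and $qj\le k$, then $\|p\|_q\le[p](8\sqrt{qj/k})^j$.*

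*Proof.* The joint cumulant of $N_s(t_1),\dots,N_s(t_b)$ is $\min_it_i$, and different labels are independent. Hence, for $b\ge2$,

$$0\le\operatorname{cum}(\xi_{e_1},\dots,\xi_{e_b})\le\prod_{i=2}^b\frac{\mathbf 1\{s(e_i)=s(e_1)\}}{kQ_{e_i}}.$$

This also holds when some $\xi_{e_i}$ is deterministic. First cumulants have modulus at most $k^{-1/2}$.

The moment–cumulant formula gives $|\mathbb E\xi_{\mathbf e}|\le\sum_\pi\prod_i\chi_i$, summed over partitions $\pi$ of $\{1,\dots,j\}$. Here $\chi_i=k^{-1/2}$ for a singleton, and $\chi_i=1$ for the first index $i_0$ of a larger block. For a later index of that block, $\chi_i=\mathbf 1\{s(e_i)=s(e_{i_0})\}/(kQ_{e_i})$.

Fix $e_1,\dots,e_{i-1}$ and sum $\chi_i$ over $e_i$ against any row. The result is at most $k^{-1/2}$, $1$ or $1/k$, respectively. The last case holds because a row has at most one edge with a given label, and $a\le Q$. Induction along the definition of $\mathcal M_j$ shows that $\sum_{\mathbf e}\mu(\mathbf e)\prod_i\chi_i$ is at most the product of these numbers.

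Thus $|\mathbb Ep|\le[p]m_j$, where $m_j=\sum_\pi\prod_{S\in\pi}c_{|S|}$, with $c_1=k^{-1/2}$ and $c_b=k^{1-b}$ for $b\ge2$. The exponential formula gives, for $0<x\le k$,

$$\frac{m_jx^j}{j!}\le\exp\Bigl(\sum_bc_b\frac{x^b}{b!}\Bigr)\le\exp\Bigl(\frac x{\sqrt k}+\frac{x^2}k\Bigr).$$

Taking $x=\sqrt{jk}$ and using $j!\le j^j$ gives $m_j\le(8\sqrt{j/k})^j$. For the second claim, apply the first to the polynomial $\|p\|^q$, whose seminorm is at most $[p]^q$. ∎

The next lemma replaces a union bound over the whole graph, whose size depends on the sequence length.

**Lemma 3.** *Let $n\ge K$ be an integer with $\eta:=16\sqrt{n/k}\le1/2$. Suppose each node has a polynomial $p_v$ of degree $j$, where $1\le j\le n$ and $[p_v]\le\rho^j$. Then for $\vartheta\ge\rho\eta$,*

$$\Pr\bigl(\|p_v\|>\vartheta^j\text{ for some executed }v\bigr)\le2(3kK\kappa)^K(\rho\eta/\vartheta)^n.$$

*Proof.* Choose an even $q$ with $n\le qj\le3n$, and let $Y_v=\|p_v/\rho^j\|^q$. Define $\Sigma_v=Y_v+\sum_{u\to v}\Sigma_u$ at non-pooling nodes. At pooling nodes, with $u(e)$ the parent along $e$, define

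$$\Sigma_v=Y_v+\sum_{e\in E_v}kQ_e(1+\xi_e)\Sigma_{u(e)}.$$

All terms are nonnegative, and $kQ_e\omega_e\ge1$ on retained edges. So $\Sigma_o\ge Y_v$ for every executed $v$.

By Lemma 1 and induction on depth, each homogeneous component of $\Sigma_o$ has seminorm at most $(3kK\kappa)^K$. Its degrees lie between $qj$ and $qj+K\le4n$. Lemma 2 gives $\mathbb E\Sigma_o\le2(3kK\kappa)^K\eta^{qj}$. Apply Markov's inequality at level $(\vartheta/\rho)^{qj}$. ∎

### B.3 Expansion around the full execution

Write $\delta=x-x^*$. For a pooling edge $e$ into $v$, let

$$\phi_e(\delta)=\exp(\delta a_e)\,(y_e^*+\delta y_e-x_v^*-\delta_v).$$

For a local node, let $E_v$ be one dummy edge with $A_e=\omega_e=1$, $\xi_e=0$ and $\phi_e(\delta)=f_v(x^*+\delta)-x_v^*-\delta_v$. Define the residual

$$r_v(\delta)=\sum_{e\in E_v}A_e\omega_e\phi_e(\delta).$$

The pruned rule at $v$, applied to $x$, differs from $x_v$ by $r_v/Z_v$. Here $Z_v=1$ at local nodes, and $Z_v=\sum_eA_e\omega_e\exp(\delta a_e)$ at pooling nodes, provided this is positive. At $\omega\equiv1$, the residual vanishes at $\delta=0$ and has linear part $((B-I)\delta)_v$.

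Each $\phi_e$ involves at most $K+1$ nodes. In the maximum norm over those nodes, it is holomorphic and bounded by $5K$ on the ball of radius $1/K$. Cauchy's estimate and polarization, which costs $m^m/m!\le3^m$, give

$$\phi_e(\delta)=\sum_{m\ge0}\phi_e^{(m)}(\delta,\dots,\delta),\qquad\|\phi_e^{(m)}\|\le(5K)^{m+1}.\tag{6}$$

We seek a formal series $\delta(z)=\sum_{j\ge1}z^jP_j$ with $\delta_\star(z)=z\zeta\nu$ and

$$\sum_{e\in E_v}A_e(1+z\xi_e)\phi_e(\delta(z))=0\qquad(v\ne\star).\tag{7}$$

Let $\Phi_{e,j}=[z^j]\phi_e(\delta(z))$, and let $\Psi_{e,j}$ be its part coming from $m\ge2$ in (6). At order $j$, these equations read $P_j=JS_j$, where

$$S_{v,j}=\sum_{e\in E_v}A_e(\Psi_{e,j}+\xi_e\Phi_{e,j-1}),\qquad S_{\star,j}=\mathbf 1\{j=1\}\zeta\nu.$$

Since $S_j$ involves only $P_1,\dots,P_{j-1}$, this defines each $P_{v,j}$ as a homogeneous polynomial of degree $j$ in $\xi$. It does not depend on $k$.

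**Lemma 4.** *Put $M=8K^2$, $\rho=16\Lambda^2M^4$ and $\bar y=1/(4\Lambda M^3)$. For all $j\ge1$, $[P_{v,j}]\le\bar y\rho^j$ and $[\Phi_{e,j}]\le\rho^j$.*

*Proof.* Let $p_j=\max_v[P_{v,j}]$ and $y(z)=\sum_jp_jz^j$. The restriction of $P_j$ to $K+1$ nodes has seminorm at most $(K+1)p_j$, and $5K(K+1)\le M$. So (6) and Lemma 1 give

$$[\Phi_{e,j}]\le[z^j]\frac M{1-My},\qquad[\Psi_{e,j}]\le[z^j]\frac{M^3y^2}{1-My}.$$

At a pooling node, $A$ restricted to $E_v$ is a row. Together with (3), this yields

$$p_j\le\Lambda\,[z^j]\frac{Mz+M^3y^2}{1-My}.$$

The right side involves only $p_1,\dots,p_{j-1}$. If $\sum_{j<i}p_j\rho^{-j}\le\bar y$, it follows that

$$\sum_{j\le i}p_j\rho^{-j}\le2\Lambda(M/\rho+M^3\bar y^2)=\bar y.$$

Induction proves the first bound. The second follows from $M^2\bar y/(1-M\bar y)\le1$. ∎

Let $\hat{\mathcal L}_k(\zeta)$ be the pruned output at $\theta+\zeta\nu$, and set

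$$\mathcal R(\zeta)=\hat{\mathcal L}_k(\zeta)-\mathcal L-\sum_{j\le n}P_{o,j}.$$

**Lemma 5.** *Let $n=\lceil C'K\log(K\kappa\Lambda)\rceil$ with $C'$ a large absolute constant, and let $k_0=2^{16}M^2\rho^2n$. For every $k\ge k_0$, both $\|\mathcal R(0)\|_2$ and $\|\mathcal R'(0)\|_2$ are at most $k^{-2}$.*

*Proof.* Put $X=kK\kappa$, $\eta=16\sqrt{n/k}$, and

$$\gamma=(M\rho\eta)^{1/2}=\tfrac14(k_0/k)^{1/4},\qquad\vartheta=\gamma/M.$$

For any prescribed constant $C$, a large enough $C'$ ensures

$$\gamma^n\le X^{-CK}\qquad\text{for all }k\ge k_0.\tag{8}$$

Indeed, once $n\ge4CK$ it suffices to check $k=k_0$. There $\gamma^n=4^{-n}$ and $\log X=O(\log(K\kappa\Lambda)+\log C')$. The constants in the exponents $O(K)$ below do not depend on $C$, because $n\le k$.

*The good event.* Fix $\zeta$ and let $\Gamma_v=\sum_{e\in E_v}A_e\Phi_{e,n}$, so that $[\Gamma_v]\le\rho^n$. Let $\mathcal G$ be the event that every executed node satisfies

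$$\|P_{v,j}\|\le\vartheta^j\ \ (j\le n),\qquad\|\Gamma_v\|\le\vartheta^n,\qquad\Bigl|\sum_{e\in E_v}A_e\xi_e\Bigr|\le\vartheta.$$

Since $\rho\eta/\vartheta=\gamma$, applying Lemma 3 to these $n+2$ families gives $\Pr(\mathcal G^c)\le X^{O(K)}\gamma^n$.

*The residual.* Work on $\mathcal G$. Let $\tilde\delta(z)=\sum_{j\le n}z^jP_j$ and $\tilde x=x^*+\tilde\delta(1)$. At executed nodes, $\|\tilde x_v-x_v^*\|\le2\vartheta\le1/(16K^2)$.

Let $e$ be a retained or dummy edge of an executed node. All nodes involved in $\phi_e$ are executed. By (6), the coefficients $\tilde\Phi_{e,j}$ of $\phi_e(\tilde\delta(z))$ satisfy, for $j\ge1$,

$$\|\tilde\Phi_{e,j}\|\le\sum_{m=1}^j\binom{j-1}{m-1}(5K)^{m+1}\vartheta^j\le M\gamma^j.$$

They agree with $\Phi_{e,j}$ for $j\le n$. Summing (7) over the orders $0,\dots,n$ gives $\sum_eA_e\omega_e\sum_{j<n}\Phi_{e,j}=-\Gamma_v$. Therefore

$$r_v(\tilde\delta(1))=-\Gamma_v+\sum_{e:\,\omega_e>0}A_e\omega_e\sum_{j\ge n}\tilde\Phi_{e,j}.$$

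On $\mathcal G$ we have $\sum_eA_e\omega_e\in[\frac12,\frac32]$. Hence $\|r_v\|\le4M\gamma^n$ and $Z_v\ge1/4$. So $\tilde x$ satisfies every executed rule up to error $16M\gamma^n$.

*Stability.* Within distance $1/(2K)$ of $x^*$, every pruned rule is $M$-Lipschitz in the maximum norm over its retained parents. For local nodes this is Cauchy's estimate. For (1), the derivative is a convex combination of the vectors $\dot y_e+\dot a_e(y_e-x_v)$, which gives the constant $2K+3$ for any weights.

By induction on depth, the actual pruned states lie within $K^{O(K)}\gamma^n$ of $\tilde x$ at all executed nodes. By (8) this distance is below $1/(4K)$, so the induction stays in the required neighborhood. Thus $|\mathcal R(\zeta)|\le K^{O(K)}\gamma^n$ on $\mathcal G$.

We always have $|\hat{\mathcal L}_k(\zeta)-\mathcal L|\le2K$. Lemma 2 gives $\|\sum_{j\le n}P_{o,j}\|_4\le\sum_{j\ge1}(\rho\eta)^j\le1$. Hölder's inequality on $\mathcal G^c$ now yields

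$$\|\mathcal R(\zeta)\|_2\le X^{O(K)}\gamma^{n/4}\qquad(|\zeta|\le k^{-1/2}).\tag{9}$$

*The derivative.* By Assumption 1, every rule has first and second derivatives at most $K^{O(1)}$ in the maximum norm, along any pruned execution. The chain rule gives $|\hat{\mathcal L}_k''(\zeta)|\le K^{O(K)}$. By Lemmas 1 and 2, the second derivative of the polynomial part has $L^2$ norm at most $n^3\rho^2$. Hence $\|\mathcal R''(\zeta)\|_2\le X^{O(K)}$.

Take $h=\gamma^{n/8}$, which is at most $k^{-1/2}$ by (8). Taylor's formula and (9) give

$$\|\mathcal R'(0)\|_2\le\frac{\|\mathcal R(h)\|_2+\|\mathcal R(0)\|_2}h+h\sup_{0\le\zeta\le h}\|\mathcal R''(\zeta)\|_2\le X^{O(K)}\gamma^{n/8}.$$

Choosing $C$ large in (8) proves both claims. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

The threshold of Lemma 5 has the stated size. Set $\zeta=0$ and $t_j=(8\rho\sqrt{2j/k})^j$. Lemmas 1, 2 and 4 give

$$\|P_{o,j}\|_2\le\bar y\,t_j,\qquad\|\partial_\zeta P_{o,j+1}\|_2\le(j+1)\bar y\rho\,t_j.$$

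For $j<n$ we have $t_{j+1}/t_j\le2\rho\eta\le1/4$. So each tail of these bounds, up to order $n$, is at most twice its first term. Also $\partial_\zeta P_{o,1}=J_{o\star}\nu=\langle\nabla\mathcal L,\nu\rangle$.

Truncate both expansions below degree $r\in\{1,2,3\}$ and apply Lemma 5. We obtain polynomials $\mathcal P_r$ and $\mathcal Q_r$ in $\omega-1$, of degree less than $r$ and independent of $k$, such that

$$\|\hat{\mathcal L}_k-\mathcal P_r\|_2\lesssim\frac{\Lambda^{2r-1}}{k^{r/2}},\qquad\|\langle\hat g_k,\nu\rangle-\mathcal Q_r\|_2\lesssim\frac{\Lambda^{2r+1}}{k^{r/2}}.\tag{10}$$

Their constant terms are $\mathcal L$ and $\langle\nabla\mathcal L,\nu\rangle$. The case $r=1$ gives the mean-square bounds. The case $r=2$ gives the bias bounds, since $\mathbb E\omega_e=1$ and $\nu$ is arbitrary.

For Corollary 1, use $F(\theta_k^*)-F(\theta^*)\le2\sup_\Theta|F_k-F|$. ∎

### B.5 Proof of Proposition 1

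Consider one side with $T$ input positions. Call a position a *root* if it predicts a retained response token. The candidate roots form a final segment of $T_b$ positions, and each is retained with probability at most $k/T_b$.

Every executed position ends a chain $t_0>\dots>t_m$ of retained query–key pairs, where $t_0$ is a root and $m\le L$. Put $W'=\max(W,\kappa)$. In a chain ending above $W'$, each step is either a window step or a sampled step with envelope $\kappa/t$. Its sampled steps have distinct labels. So the chain survives with probability at most $(k/T_b)\prod_ikQ_{t_{i-1}t_i}$.

Let $V(s)=\sqrt{T/s}$. Its average over a final segment is at most $2$, and

$$\sum_{W'<s<t}Q_{ts}V(s)\le2(\kappa+W)V(t).$$

Here window steps satisfy $t<2s$, and sampled steps use $\sum_{s\le t}s^{-1/2}\le2\sqrt t$. Summing over chains gives

$$\mathbb E\sum_{s>W'\text{ executed}}V(s)\le D:=(4k(\kappa+W))^{L+1}.$$

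In expectation, at most one executed position therefore lies in $(W',T/D^2]$.

Every other executed position above $W'$ lies less than $LW$ below a root or a sampled key $s>T/D^2$. A sampled key satisfies $N_{(b,s)}(k\kappa/s)>0$, which has probability at most $k\kappa/s$. The expected number of executed positions is thus at most

$$W'+1+LW\bigl(k+k\kappa(1+2\log D)\bigr).$$

Scored targets add at most $k$ expected reads. This proves the token bound.

Whether position $t$ is executed depends only on reward labels and labels at positions at least $t$. Its sampled keys lie below $t$ and are independent of that event. So each executed query retains at most $2W+k\kappa$ keys in expectation, in each head and layer. This proves the node bound. ∎

### B.6 Proof of Proposition 2

Write $J^{\ell,m}_{ts}=\partial h_t^\ell/\partial h_s^m$ and $\mathcal S=\max_{\ell,m,t}\sum_{s>W}\|J_{ts}^{\ell,m}\|$, maximized also over the four networks.

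The block row sums of $B$ are $\lesssim1$. A path has at most three edges before its first hidden state and at most three after its last. A path that meets no hidden state has at most three edges. Splitting paths at those two states shows that the right side of (3) is $\lesssim\mathcal S+W\Lambda_2$. It remains to bound $\mathcal S$.

Fix $\ell$, $m$, $t>W$ and an integer $R\ge1$. All positions considered below are above $W$. Each block row of $J^{\ell,j}$ has Frobenius norm at most $\sqrt d\,\Lambda_2$. By Cauchy–Schwarz,

$$\sum_{j\le\ell}\ \sum_{t-RW<s\le t}\|J_{ts}^{\ell,j}\|\le\mathcal A:=(L+1)\sqrt{RWd}\,\Lambda_2.$$

Hence one of the windows $(t-iW,\,t-(i-1)W]$ with $i\le R$ carries at most $\mathcal A/R$ of this sum. Let $I=(t-iW,t]$. By causality, a path traced back from $t$ to a position $s$ below $I$ leaves $I$ exactly once:

$$J^{\ell,m}_{ts}=\sum_{j=m+1}^\ell\ \sum_{u\in I}\ \sum_{u'\le t-iW}J^{\ell,j}_{tu}\,J^{j,j-1}_{uu'}\,J^{j-1,m}_{u's}.$$

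For $u'<u$ we have $\|J^{j,j-1}_{uu'}\|\lesssim\sum_{\rm heads}A_{uu'}$. We sum norms over $s$ and treat two kinds of exits.

An exit with $u-u'<W$ has $u$ in the chosen window. These exits contribute $\lesssim(\mathcal A/R)\mathcal S$. This is at most $\mathcal S/2$ for a suitable $R\lesssim\Lambda_2^2$, and then $\mathcal A\lesssim\Lambda_2^2$.

For the other exits, Assumption 2 gives $\sum_{u'}A_{uu'}^2\le\kappa/u$. The corresponding part of row $u$ of $J^{j,j-1}$ thus has Frobenius norm $\lesssim\sqrt{\kappa/u}$. Multiplying by $J^{j-1,m}$ costs a factor $\Lambda_2$. The product is supported on at most $u$ positions, so its block norms sum to $\lesssim\sqrt\kappa\,\Lambda_2$. These exits contribute $\lesssim\mathcal A\sqrt\kappa\,\Lambda_2$.

Positions inside $I$ contribute at most $\mathcal A$. Maximizing gives $\mathcal S\le K^{O(1)}\sqrt\kappa\,\Lambda_2^3+\mathcal S/2$, and $\mathcal S$ is finite. ∎

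### B.7 Proofs of Theorem 2 and Corollary 2

By superposition of Poisson processes, the mean of $m$ independent weight vectors at rate $k'$ has the law of one at rate $mk'$. Let $C_{k'}=2U_4-3U_2+U_1$, computed from four vectors at rate $k'$.

This combination annihilates every polynomial of degree at most two. For affine functions, $U_1=U_2=U_4$. For a quadratic form, let $\mathsf d$ and $\mathsf o$ be the averages of its bilinear form over equal and distinct pairs of the four vectors. Then

$$U_1=\mathsf d,\qquad U_2=\frac{\mathsf d+\mathsf o}2,\qquad U_4=\frac{\mathsf d+3\mathsf o}4,$$

and the combination is zero. By (10) with $r=3$, the loss component of $C_{k'}$ has second moment $\lesssim\Lambda^{10}/k'^3$. Each direction of its gradient component has second moment $\lesssim\Lambda^{14}/k'^3$.

The series $\sum_j8^{-j}/q_j$ converges, and $k\ge\Lambda^4$. So $C_{2^\tau k}/q_\tau$ has second moments $\lesssim\Lambda^2/k$ and $\lesssim\Lambda^6/k$, respectively. Theorem 1 gives the same bounds for the error of $2G_{2k}-G_k$.

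Put $E_{k'}=\mathbb E(2G_{2k'}-G_{k'})$. Then $\mathbb EC_{k'}=E_{2k'}-E_{k'}$, so the output has mean

$$E_k+\sum_{j\ge0}(E_{2^{j+1}k}-E_{2^jk})=\lim_{j\to\infty}E_{2^jk}=(\mathcal L,\nabla\mathcal L),$$

where the limit comes from Theorem 1.

The algorithm makes thirteen runs, each at rate at most $2^{\tau+2}k$. Since $\sum_jq_j4^j(j+3)<\infty$, the bounds of Proposition 1 persist.

Corollary 2 follows by taking $k=k_0+K^c\Lambda^2/\varepsilon^2$ or $k=k_0+K^c\Lambda^4/\varepsilon^2$ with $c$ large enough. ∎

### B.8 Proof of Theorem 3

**The pairs.** The prompt has $T=(\kappa+1)n$ tokens in arbitrary order. There are $n(\frac12+m)$ tokens $+$, $n(\frac12-m)$ tokens $-$, and $\kappa n$ blanks. Here $m\in\{0,\alpha\}$, where $\alpha\le1/2$ is a power of two and $n$ is a large multiple of $2/\alpha$. The chosen response is $+$ and the rejected response is $-$. We take $W=1$, $\beta=1$ and $\theta=0$.

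Embed $\pm$ as $(0,\pm1)$ and a blank as $(-\log\kappa,0)$. The first head uses $(a,y)_{ts}=\mathbf 1\{t=T\}h_s^0$. At position $T$ it returns $m$, with attention weights at most $1/(2n)\le\kappa/T$. At earlier positions it attends uniformly and returns $0$, so those positions behave as in the case $m=0$. All later heads have zero logits and values.

The layers then apply a chain of scalar maps, with final value $y$ at position $T$. The policy gives $\pm$ probability $1/(1+\exp(\mp y))$, and the reference is uniform on these two tokens. Hence $\mathcal L=\log(1+\exp(-y))$, whose derivative has modulus at least $1/4$ for $|y|\le1$.

**Reading cost.** Suppose an algorithm reads at most $q$ tokens in expectation on every pair. Suppose also that its target differs between $m=0$ and $m=\alpha$ by at least eight times its root-mean-square error. We claim that, for $n$ large in terms of $\kappa$ and $\alpha$,

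$$q\ge\kappa/(72\alpha^2).\tag{11}$$

We may assume $q\le\kappa/\alpha^2$. Stop the algorithm after $20q$ reads and threshold its answer at the midpoint. This test errs with probability at most $\frac1{16}+\frac1{20}$ under each hypothesis.

On a uniformly permuted prompt, adaptive reads are samples without replacement. Their law tends to that of independent samples as $n\to\infty$. One independent sample has Kullback–Leibler divergence at most $\chi^2=4\alpha^2/(\kappa+1)$. Pinsker's inequality gives $\sqrt{40q\alpha^2/\kappa}\ge3/4$, which implies (11).

**An amplifier.** Let $\psi_r$ be the $r$-fold iterate of $x\mapsto\sin2x$. Then $|\psi_r'|\le2^r$. If $0\le2^rx\le1/2$, the iterates satisfy $0\le x_j\le2^jx$, so $\prod_{j<r}\cos2x_j\ge1-2\sum_{j<r}x_j^2\ge1/2$. On this range,

$$\psi_r'(x)\ge2^{r-1},\qquad2^{r-1}x\le\psi_r(x)\le2^rx.\tag{12}$$

Let $\mathcal S$ denote the row sum in (3) at a node of the chain. It is $O(1)$ where $m$ or $m+\theta$ is computed. A scalar map $f$ changes it to $1+|f'|\mathcal S$. Thus $\psi_r$ multiplies $\mathcal S+1$ by at most $2^r$. The unused heads have row sums $O(1)$, and the output nodes cost a constant factor.

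Fix $\lambda=2^r\ge8$. Each network below has condition number $O(\lambda)$ under both hypotheses. We can therefore choose $\lambda$ of order $\Lambda$ so that (3) holds.

**The term $\Lambda^2/\varepsilon^2$.** Let $y=\psi_r(m)$ and $\alpha\le1/(2\lambda)$. By (12), the two losses differ by at least $\lambda\alpha/8$. Choose $\alpha\in[64\varepsilon/\lambda,128\varepsilon/\lambda)$. Then (11) gives $q=\Omega(\kappa\Lambda^2/\varepsilon^2)$.

**The term $\Lambda^4$.** Let $\alpha=1/(2\lambda^2)$. First apply $\psi_r$, which gives the values $0$ and $d_1\in[1/(4\lambda),1/(2\lambda)]$. While $d_i\le1/16$, choose $r_i$ with $4/d_i\le2^{r_i}<8/d_i$ and append the stage

$$y\mapsto d_{i+1}-\psi_{r_i}(y^2),\qquad d_{i+1}=\psi_{r_i}(d_i^2).$$

It maps $0$ to $d_{i+1}$ and $d_i$ to $0$. By (12), $2d_i\le d_{i+1}\le8d_i$. After $O(\log\lambda)$ stages, the two values lie in $[0,1/2]$ and differ by more than $1/16$.

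If a stage receives value $y$ with row sum $\mathcal S$, all its nodes have row sum at most $(16/d_i)(1+y\mathcal S)$. This is at most $64\lambda$ when $y=0$, and at most $64\lambda+16\mathcal S$ when $y=d_i$. The two cases alternate under either hypothesis, so all row sums are $O(\lambda)$.

The losses differ by at least $1/64$. For $\varepsilon\le1/512$, (11) gives $q=\Omega(\kappa\Lambda^4)$. The harder of the last two networks proves part 1.

**The gradient.** Let $y=\psi_r(\psi_r(m+\theta)^2)$ and $\alpha\le1/(2\lambda^2)$. The squaring map has derivative at most $1/\lambda$. So the row sum falls from $O(\lambda)$ to $O(1)$ there, and then returns to $O(\lambda)$.

We have $\partial_\theta y=0$ at $m=0$. By (12), $\partial_\theta y\ge\lambda^3\alpha/4$ at $m=\alpha$. The gradients thus differ by at least $\lambda^3\alpha/16$. Choose $\alpha\in[128\varepsilon\Lambda/\lambda^3,256\varepsilon\Lambda/\lambda^3)$, which is admissible for $\varepsilon\le c$. Then (11) gives $q=\Omega(\kappa\Lambda^4/\varepsilon^2)$, proving part 2.

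**Regularity.** Each network has depth $O(\log^2\lambda)$. For all weights and all $|\theta'|\le1$, the scalar states are bounded by an absolute constant and the embeddings by $1+\log\kappa$. The maps are affine maps, squares, sines and softplus functions. Assumption 1 therefore holds with $K=O(\log^2\Lambda+\log\kappa)$. ∎
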